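# A Short Proof of the Global Bound for SHAP-Guided Kernel Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel actor-critic methods represent a policy in a reproducing kernel Hilbert space (RKHS). The RSA2C algorithm of Li et al. also reweights the kernel by Shapley values during training. Its main theorem bounds the optimality gap under state perturbations by an approximation error, a perturbation term, and a term of order $\log^2T/T^{1/4}$. We give a self-contained proof of about one page, which also removes the last term. The proof minimizes the return plus a logarithmic penalty, and needs no analysis of the critic, the sampling or the sparsification. Li et al. do not formally define their approximation error, and we take it over the policy class, as is customary. If it is measured only along the run, we show that the bound can fail, and we recover it under an additional drift condition.

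## 1 Introduction

Actor-critic (AC) methods improve a policy by gradient steps computed from a learned value estimate (Sutton et al., 1999; Konda & Tsitsiklis, 1999). Since the return is not concave, their global guarantees contain an approximation error that does not vanish with training.

Li et al. (2025), cited below as [L], study an AC method, RSA2C, whose Actor kernel depends on the Shapley values of its Value Critic. Their main result [L, Theorem 4.10] states that

$$
\mathbb E\big[J(\pi^\star)-J(\tilde\pi_{h_{\tilde t}})\big]\le \frac{\zeta_{\mathrm a}}{1-\gamma}+C_1\mathcal B_k(\varepsilon)+\mathcal O\!\left(\frac{\log^2T}{(1-\gamma)T^{1/4}}\right). \tag{1}
$$

Here $\zeta_{\mathrm a}$ is the compatible approximation error, and $\tilde\pi$ is the policy under state perturbations of size $\varepsilon$. The Actor and Critic stepsizes are $\alpha_t=\alpha_0(t+1)^{-3/4}$ and $\beta_t=\beta_0(t+1)^{-1/2}$. The index $\tilde t<T$ is drawn with probability proportional to $\alpha_t$.

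The argument in [L] uses eleven supporting lemmas to follow a moving critic, a moving kernel and two dictionaries. We ask *how much of this analysis inequality (1) requires.*

### 1.1 Contribution

**(i) A short proof of a stronger bound.** We prove (1) without its last term, for every iterate, every sample path and all stepsizes (Theorem 4.6). The proof is in Appendix A. It uses the performance difference identity, a Taylor expansion of a Gaussian density, and one minimization. It uses no result of [L].

**(ii) Perturbations without attribution stability.** An Actor built from perturbed states is still a kernel Actor, so our bound applies to it directly. The only remaining error is the one in its input, which a Lipschitz estimate controls.

**(iii) The scope of the approximation error.** If $\zeta_{\mathrm a}$ is measured only at the visited policies, the hypotheses of [L] do not imply (1) (Proposition 4.7). That version does hold when the drift of the Actor is small (Proposition 4.8). The main proof needs neither proposition.

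### 1.2 Related Works

**Two-timescale AC.** The analysis in [L] resembles that of Xu et al. (2020) for natural AC, where the approximation error is a maximum over all policy parameters. Measuring this error under the optimal policy's distribution is due to Agarwal et al. (2021). The perturbation model comes from Zhang et al. (2020).

**Fisher non-degeneracy.** For bounded scores, Fisher non-degeneracy bounds the optimality gap by the approximation error plus a multiple of the gradient norm. This yields convergence rates (Ding et al., 2022; Yuan et al., 2022; Fatkhullin et al., 2023), and Proposition 4.8 adapts that argument.

The closest work is Naskar et al. (2026, Theorem 3.5 and Corollary 3.6). They apply the same inequality at a nearly worst policy, found by Ekeland's principle, and conclude that every policy is within the approximation error of optimal. We take this idea from them. Their result assumes a bounded score and so does not cover RSA2C: the Gaussian score is unbounded, and even its mean under the optimal policy grows linearly with the Actor. Our single minimization replaces both the gradient-domination lemma and Ekeland's principle, and it absorbs this growth.

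**Variational principles.** The logarithmic penalty is an elementary case of the weighted form of Ekeland's principle (Ekeland, 1974; Zhong, 1997), which produces what are known as Cerami sequences.

## 2 Preliminaries

### 2.1 Markov Decision Process

We use states $s\in\mathcal S\subseteq\mathbb R^d$, actions $a\in\mathbb R^m$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial law $\rho_0$. Any clipping of actions is part of the environment. All maps are measurable.

A policy $\pi$ has value $V^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and

$$
\nu_\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathrm{Law}(s_n,a_n),\qquad J(\pi)=\mathbb E_{\rho_0}V^\pi=\frac{\mathbb E_{\nu_\pi}r}{1-\gamma}.
$$

We write $\nu^\star=\nu_{\pi^\star}$ for an optimal policy $\pi^\star$.

### 2.2 RKHS-SHAP

Let $V(s)=\langle w_{\mathsf V},\psi(s)\rangle$, where $\psi$ is the feature map of a bounded product kernel $k$. RKHS-SHAP (Chau et al., 2022) averages $V$ over the coordinates outside a coalition $\mathcal C$. The result is $v_s(\mathcal C)=\langle w_{\mathsf V},\mu_{\mathcal C}(s)\rangle$, with

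$$
\mu_{\mathcal C}(s)=\psi(s^{\mathcal C})\otimes \bar\mu_{\mathcal C}\qquad\text{or}\qquad \mu_{\mathcal C}(s)=\psi(s^{\mathcal C})\otimes U_{\mathcal C}\psi(s^{\mathcal C}).
$$

Here $\bar\mu_{\mathcal C}$ is the mean embedding of the missing coordinates, and $U_{\mathcal C}$ is their bounded conditional mean operator. The Shapley value $\phi_i$ is a fixed weighted average of the differences $v_s(\mathcal C\cup\{i\})-v_s(\mathcal C)$. Only Appendix B uses these formulas.

## 3 Algorithm Design of RSA2C

We recall the parts of the algorithm that enter the statements.

**Actor.** For a floor $\varepsilon_0>0$ and a matrix $\Sigma_{\mathsf K}\succeq0$, set

$$
W=\mathrm{diag}\big(\max(\phi_i,\varepsilon_0)\big),\qquad \kappa_W(s,s')=e^{-\frac12(s-s')^\top W(s-s')},\qquad K=\kappa_W\Sigma_{\mathsf K}.
$$

The policy is $\pi_h(\cdot\mid s)=\mathcal N(h(s),\Sigma)$, where $\Sigma\succ0$ is fixed as in the analysis of [L], and

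$$
h=\sum_{j=1}^{q_{\mathsf A}}\kappa_W(\cdot,s_j)\,\Sigma_{\mathsf K}c_j. \tag{2}
$$

We abbreviate $J(\pi_h),A^{\pi_h},\nu_{\pi_h}$ to $J(h),A^h,\nu_h$.

The *Actor space* $\mathcal H$ of (2) is the RKHS $\mathcal H_K$, with norm $\|\cdot\|$. Our proofs also work if $\mathcal H$ is the subspace spanned by the dictionary $\{s_j\}$.

**Critics.** The Advantage Critic fits $A^h$ by the compatible functions

$$
\ell_hu(s,a):=u(s)^\top\Sigma^{-1}(a-h(s))=\langle u,g_h(s,a)\rangle,\qquad u\in\mathcal H,
$$

where $g_h=K(\cdot,s)\Sigma^{-1}(a-h(s))$ is the score. The Value Critic descends along $\mathbb E[(V(s)-r-\gamma V(s'))\psi(s)]+\lambda w_{\mathsf V}$. Each epoch recomputes $W$, takes an Actor step and a Critic step, and sparsifies the dictionaries.

**Perturbations.** An adversary $b:\mathcal S\to\mathcal S$ satisfies $\|b(s)-s\|_2\le\varepsilon$. Perturbed states produce a mean $\tilde h$ of the form (2), with its own weights, centers and coefficients. The perturbed policy is

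$$
\tilde\pi_h(\cdot\mid s)=\mathcal N\big(\tilde h(b(s)),\Sigma\big).
$$

The case $\tilde h=h$ describes perturbation at test time only. The perturbation term of [L] is

$$
\mathcal B_k(\varepsilon)=2(\varepsilon M_S+\varepsilon^2M_\phi)+M_S^2d\sqrt{\delta_{\tilde{\mathsf V}}^2M^d+\chi M_V\delta_\psi M^d}.
$$

Here the $M$'s are positive constants, $M_S$ bounds the states, and $\chi$ is $1$ or $2M_\Gamma$ according to the SHAP variant. The quantity $\delta_{\tilde{\mathsf V}}$ bounds the change in $w_{\mathsf V}$, and $\delta_\psi$ bounds the squared change in $\psi(s^{\mathcal C})$. The main proof uses only $\mathcal B_k(\varepsilon)\ge2M_S\varepsilon$.

## 4 Theoretical Guarantees

We keep two of the hypotheses of [L]. They apply to the Actors formed from clean or perturbed states. The first is [L, Proposition 4.3], in the form assumed in [L, Appendix C.3].

**Assumption 4.1 (Fisher non-degeneracy).** For each Actor space $\mathcal H$ there is $\lambda_F>0$ such that $\mathbb E_{\nu_h}(\ell_hu)^2\ge\lambda_F\|u\|^2$ for all $h,u\in\mathcal H$.

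**Assumption 4.2 (Boundedness).** The Actors produced by the algorithm have at most $q_{\mathsf A}$ centers, $\|c_j\|_2\le M_c$, and $\|W\|_{\rm op}\le M_W:=\max(M_\phi,\varepsilon_0)$. Also $\mathbb E_{\nu^\star}\|a\|_2<\infty$.

These bounds are standing constants of [L]. The moment condition is what makes their expression $\mathbb E_{\nu^\star}g_h$ well defined.

Assumption 4.1 forces $\dim\mathcal H<\infty$. Indeed, for orthonormal $u_1,\dots,u_n\in\mathcal H$, Bessel's inequality gives

$$
n\lambda_F\le\mathbb E_{\nu_h}\sum_i\langle u_i,g_h\rangle^2\le\mathbb E_{\nu_h}\|g_h\|^2=\mathrm{tr}(\Sigma^{-1}\Sigma_{\mathsf K}). \tag{3}
$$

**Definition 4.3 (Compatible approximation error).** For $h\in\mathcal H$, let $w_h\in\mathcal H$ be the unique solution of the compatibility equations of [L, Appendix B.3],

$$
\mathbb E_{\nu_h}\big[(A^h-\ell_hw_h)\,\ell_hu\big]=0\qquad\text{for all }u\in\mathcal H. \tag{4}
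$$

Put $e(h)=\mathbb E_{\nu^\star}[A^h-\ell_hw_h]$. Let $\zeta_{\mathrm a}$ be the supremum of $e(h)$ over all Actor spaces and their elements.

The performance difference identity (Lemma A.1) now reads

$$
(1-\gamma)\big(J(\pi^\star)-J(h)\big)=e(h)+\mathbb E_{\nu^\star}[\ell_hw_h]. \tag{5}
$$

In [L, Appendix C.5], $\zeta_{\mathrm a}$ enters as a constant in the place of $e(h)$ in (5), with no quantifier. We read it as a bound over the class, as in Xu et al. (2020) and Naskar et al. (2026, Assumption 3.3). Our $e(h)$ is signed, so the theorems also hold for the larger mean-absolute and root-mean-square errors under $\nu^\star$.

*Remark.* When $\mathcal H=\mathcal H_K$, as in [L], including the perturbed Actor spaces costs nothing. Gaussian kernels are strictly positive definite, so (3) makes $\mathcal S$ finite unless $\Sigma_{\mathsf K}=0$. For every $W$, the space $\mathcal H_K$ then consists of all maps $\mathcal S\to\mathrm{range}\,\Sigma_{\mathsf K}$. Hence neither $\zeta_{\mathrm a}$ nor the validity of Assumption 4.1 depends on $W$.

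Dictionary spans extend the result to continuous state spaces. For them Assumption 4.1 holds whenever $\rho_0$ has full support, because $\mathbb E_{\nu_h}(\ell_hu)^2\ge(1-\gamma)\mathbb E_{\rho_0}\|\Sigma^{-1/2}u(s)\|_2^2$.

**Step 1: Robustness with perturbation.** We first bound the cost of the perturbed input. The proof is in Appendix A.3.

**Theorem 4.4.** *Under Assumption 4.2, with $L=q_{\mathsf A}M_c\sqrt{M_W}\,\|\Sigma^{-1/2}\Sigma_{\mathsf K}\|_{\rm op}$,*

$$
|J(\tilde h)-J(\tilde\pi_h)|\le\frac{L\varepsilon}{(1-\gamma)^2}.
$$

**Step 2: Optimality gap without perturbation.** The next bound, proved in Appendix A.4, implies all three regimes of [L, Theorem 4.9].

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, every element $h$ of every Actor space satisfies*

$$
(1-\gamma)\big(J(\pi^\star)-J(h)\big)\le\zeta_{\mathrm a}.
$$

**Step 3: Optimality gap with perturbation.** Apply Theorem 4.5 to $\tilde h_t$, add Theorem 4.4, and use $\mathcal B_k(\varepsilon)\ge2M_S\varepsilon$. This gives the main theorem.

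**Theorem 4.6 (Global bound for RSA2C).** *Under Assumptions 4.1 and 4.2, for all stepsizes, every $t$ and every sample path,*

$$
J(\pi^\star)-J(\tilde\pi_{h_t})\le\frac{\zeta_{\mathrm a}}{1-\gamma}+C_1\mathcal B_k(\varepsilon),\qquad C_1=\frac{L}{2M_S(1-\gamma)^2}.
$$

*In particular, (1) holds.*

**Error measured along the run.** One may try to replace $\zeta_{\mathrm a}$ by the smaller quantity $\zeta_{\rm run}=\sup_t\mathbb E\,e(h_t)$. The argument of [L] does not establish that version. Its final estimate in Appendix C.5 contains $\sum_{t<T}\rho_t/\sum_{t<T}\alpha_t$ with $\rho_t=(t+1)^{-1/2}\log^2(t+1)$, and this ratio diverges.

The next two results are proved in Appendix B. The state at which Shapley values are evaluated is left open in [L], and the first result uses the current state.

**Proposition 4.7.** *There is a two-state instance satisfying hypotheses 4.3–4.7 of [L], with exact gradients, no sparsification error and $\varepsilon=0$, for which*

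$$
\liminf_{T\to\infty}\mathbb E\big[J(\pi^\star)-J(h_{\tilde t})\big]>\frac{\zeta_{\rm run}}{1-\gamma}.
$$

**Proposition 4.8.** *Let Assumptions 4.1 and 4.2 hold with a common $\lambda_F$. Write $h_{t+1}=h_t+\alpha_t\hat g_t+\xi_t$, where $\hat g_t$ and $\nabla J(h_t)$ are taken in the Actor space of $h_t$. Suppose that*

$$
\mathbb E\|\hat g_t-\nabla J(h_t)\|^2=\mathcal O(t^{-1/2}),\qquad \mathbb E\sup_s\|\xi_t(s)\|_2=\mathcal O(t^{-5/4}).
$$

*Then $\mathbb E[J(\pi^\star)-J(h_t)]\le\zeta_{\rm run}/(1-\gamma)+\mathcal O(t^{-1/4})$. For the perturbed Actor of [L, Appendix C.4], inequality (1) holds with $\zeta_{\rm run}$ in place of $\zeta_{\mathrm a}$ and $\log T$ in place of $\log^2T$. The constants may depend on $\gamma$.*

The drift $\xi_t$ collects the effects of reweighting and sparsification. The condition on it is an addition to the hypotheses of [L].

## 5 Conclusion

The global bound for RSA2C follows from the Gaussian form of the policy and Fisher non-degeneracy. It holds with no optimization term.

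**Limitations.** Since Theorem 4.5 holds for every policy, including the initial one, inequality (1) does not certify that training helps. Naskar et al. (2026) made this observation for bounded scores. The run-wise version can certify progress, but we prove it only under the conditions of Proposition 4.8. Our counterexample does not decide whether the drift condition can be dropped when Shapley values are averaged or evaluated at a fixed state.

## A Proof of Theoretical Guarantees

### A.1 Constants and Notation

Put $H=(1-\gamma)^{-1}$, so that $|A^\pi|\le H$. For $u:\mathcal S\to\mathbb R^m$, let $\|u\|_\Sigma=\sup_s\|\Sigma^{-1/2}u(s)\|_2$. On each Actor space, the reproducing property gives $\|u\|_\Sigma\le G\|u\|$ with $G=\|\Sigma^{-1/2}\Sigma_{\mathsf K}^{1/2}\|_{\rm op}$.

### A.2 Supporting Lemmas

Both lemmas are standard (Kakade & Langford, 2002; see Pirotta et al., 2013, for estimates like the second). We prove them in Appendix A.5.

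**Lemma A.1.** *For any two policies, $J(\pi')-J(\pi)=H\,\mathbb E_{\nu_{\pi'}}A^\pi$.*

**Lemma A.2.** *For bounded $h,u:\mathcal S\to\mathbb R^m$:*

*(a)* $|J(h+u)-J(h)|\le H^2\|u\|_\Sigma$;

*(b)* $\big|J(h+u)-J(h)-H\,\mathbb E_{\nu_h}[A^h\ell_hu]\big|\le3H^3\|u\|_\Sigma^2$.

### A.3 Proof of Theorem 4.4

With $z=\|W^{1/2}(s-s')\|_2$, we have

$$
\|\nabla_s\kappa_W(s,s')\|_2\le\sqrt{M_W}\,ze^{-z^2/2}\le\sqrt{M_W}.
$$

Hence (2) gives $\|\tilde h\circ b-\tilde h\|_\Sigma\le L\varepsilon$. Since $\tilde\pi_h=\pi_{\tilde h\circ b}$, the claim follows from Lemma A.2(a). ∎

### A.4 Proof of Theorem 4.5

**Step 1: Choosing a policy no better than $h$.** Fix $h\in\mathcal H$ and $\delta>0$. The space $\mathcal H$ is finite-dimensional by (3), and $J$ is bounded and continuous on it. Therefore

$$
\Phi(f)=J(f)+\delta\log(1+\|f-h\|)
$$

has a minimizer $f\in\mathcal H$. It satisfies $J(f)\le\Phi(f)\le\Phi(h)=J(h)$.

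**Step 2: Bounding its compatible weight.** Put $w=w_f$ and $R=\|f-h\|$. By (4) and Assumption 4.1,

$$
H\,\mathbb E_{\nu_f}[A^f\ell_fw]=H\,\mathbb E_{\nu_f}(\ell_fw)^2\ge\lambda_F\|w\|^2. \tag{6}
$$

Lemma A.2(b) and the concavity of the logarithm give, as $\tau\downarrow0$,

$$
0\le\Phi(f-\tau w)-\Phi(f)\le-\tau\lambda_F\|w\|^2+\frac{\tau\delta\|w\|}{1+R}+\mathcal O(\tau^2).
$$

Thus $(1+R)\|w\|\le\delta/\lambda_F$.

**Step 3: Removing the penalty.** Let $m_h=\mathbb E_{\nu^\star}\|\Sigma^{-1/2}(a-h(s))\|_2$, which is finite and independent of $\delta$. Using $J(f)\le J(h)$, then (5) at $f$, then the Cauchy–Schwarz inequality,

$$
\begin{aligned}
(1-\gamma)\big(J(\pi^\star)-J(h)\big)&\le e(f)+\mathbb E_{\nu^\star}[\ell_fw]\\
&\le\zeta_{\mathrm a}+G\|w\|(m_h+GR)\\
&\le\zeta_{\mathrm a}+G(m_h+G)\,\delta/\lambda_F.
\end{aligned}
$$

Let $\delta\downarrow0$. ∎

### A.5 Proof of Supporting Facts

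**Proof of Lemma A.1.** Along a trajectory of $\pi'$,

$$
\mathbb EA^\pi(s_n,a_n)=\mathbb E\big[r(s_n,a_n)+\gamma V^\pi(s_{n+1})-V^\pi(s_n)\big].
$$

Multiply by $\gamma^n$ and sum over $n\ge0$. ∎

**Proof of Lemma A.2.** Let $p_s(\tau)=\mathbb E\,A^h(s,a)$ with $a\sim\mathcal N(h(s)+\tau u(s),\Sigma)$, so that $p_s(0)=0$. Differentiating the Gaussian density gives

$$
p_s'(\tau)=\mathbb E[A^hY],\qquad p_s''(\tau)=\mathbb E\big[A^h(Y^2-\mathbb EY^2)\big],
$$

where $Y=\ell_{h+\tau u}u(s,a)$ satisfies $\mathbb EY^2\le\|u\|_\Sigma^2$. Hence

$$
|p_s(1)|\le H\|u\|_\Sigma,\qquad |p_s(1)-p_s'(0)|\le H\|u\|_\Sigma^2.
$$

By Lemma A.1, $J(h+u)-J(h)=H\,\mathbb E_{\nu_{h+u}}p_s(1)$. This proves (a).

The visitation measures do not depend on the reward. So (a) says that $|\mathbb E_{\nu_{h+u}}r-\mathbb E_{\nu_h}r|\le H\|u\|_\Sigma$ for every $[0,1]$-valued function $r$. Rescaling $p_s(1)$ to this range gives

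$$
|\mathbb E_{\nu_{h+u}}p_s(1)-\mathbb E_{\nu_h}p_s(1)|\le2H^2\|u\|_\Sigma^2.
$$

Since $\mathbb E_{\nu_h}p_s'(0)=\mathbb E_{\nu_h}[A^h\ell_hu]$, the left side of (b) is at most $H(2H^2+H)\|u\|_\Sigma^2\le 3H^3\|u\|_\Sigma^2$. ∎

This completes the proof of Theorem 4.6.

## B Error Measured Along the Run

### B.1 Proof of Proposition 4.7

**The instance.** Let $\mathcal S=\{0,1\}$, with successive states independent and uniform whatever the actions. Both dictionaries equal $\mathcal S$. Take $m=\Sigma=\Sigma_{\mathsf K}=\alpha_0=\beta_0=1$, $\gamma=\frac12$, $\lambda=\frac14$ and $\varepsilon_0=\frac1{16}$. Let $k$ be the Gaussian kernel with $k(0,1)=\frac12$, and let

$$
r(s,a)=\frac s2+\frac{1+\cos(a-1)}4.
$$

The optimal policy plays $a=1$.

Write $\kappa=e^{-W/2}\le e^{-1/32}$. The Gram matrices are uniformly diagonally dominant, and

$$
\mathbb E_{\nu_h}(\ell_hu)^2=\tfrac12\big(u(0)^2+u(1)^2\big)\ge\tfrac{1-\kappa}2\|u\|^2.
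$$

The remaining hypotheses hold because the kernels and policies are Gaussian, the states are independent and the gradients are exact.

**The Actor.** Start from $h=0$. By symmetry both coefficients keep a common value $c_t$. After reweighting in epoch $t$, the mean is therefore the constant $h_t=(1+\kappa_t)c_t$.

Put $y_t=1-h_t$ and $p=e^{-1/2}/4$. Gaussian integration gives $A^{h_t}=\frac14\cos(a-1)-p\cos y_t$ and $w_{h_t}=p\sin y_t$. Thus

$$
c_{t+1}=c_t+\alpha_tp\sin y_t,\qquad e(h_t)=\tfrac14-p(\cos y_t+y_t\sin y_t).
$$

If $c_t\in[0,1]$, then $|y_t|\le1$, so $\sin y_t=\theta y_t$ for some $\theta\in[0,1]$. Since $2\alpha_tp\le1$, the value $c_{t+1}$ is then a convex combination of $c_t$ and $1/(1+\kappa_t)$. By induction, $c_t\in[0,1]$ and $|y_t|\le1$ for all $t$.

On $[-1,1]$ we have $\cos y+y\sin y\ge1$, so $\zeta_{\rm run}\le\frac14-p$. It follows that

$$
(1-\gamma)\big(J(\pi^\star)-J(h_t)\big)=\tfrac14-p\cos y_t\ge\zeta_{\rm run}+p(1-\cos y_t). \tag{7}
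$$

**The kernel.** Let $\Delta_t=V_t(1)-V_t(0)$. The mean rewards at the two states differ by $\frac12$, so the Critic step gives

$$
\Delta_{t+1}=\Delta_t-\beta_t\big[\tfrac14(\Delta_t-\tfrac12)+\tfrac14\Delta_t\big].
$$

Hence $\Delta_t\to\frac14$. The Shapley value at the current state is $V_t(s_t)-\frac12(V_t(0)+V_t(1))=\pm\Delta_t/2$.

Given $c_t$, the number $\kappa_t$ therefore takes two equally likely values, $\kappa^0_t\to e^{-1/32}$ and $\kappa^1_t\to e^{-1/16}$. The corresponding values $y^0,y^1$ of $y_t$ satisfy

$$
(1+\kappa^1_t)y^0-(1+\kappa^0_t)y^1=\kappa^1_t-\kappa^0_t.
$$

One of them has modulus at least $|\kappa^1_t-\kappa^0_t|/4$, so $\liminf_t\mathbb E(1-\cos y_t)>0$. Since $\sum_t\alpha_t=\infty$, averaging (7) proves the claim. Recording the iterate after the gradient step instead changes $y_t$ by $\mathcal O(\alpha_t)$ within $[-1,1]$, with the same conclusion. ∎

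### B.2 Proof of Proposition 4.8

**Step 1: One-step improvement.** Lemma A.2(b) gives $\langle\nabla J(h),u\rangle=H\,\mathbb E_{\nu_h}[A^h\ell_hu]$. Inequality (6) holds at every point of $\mathcal H$, so $\|w_h\|\le\|\nabla J(h)\|/\lambda_F$. The functions $h_t$ are uniformly bounded by Assumption 4.2. Hence (5) gives a constant $C$ with

$$
x_t:=\mathbb E[J(\pi^\star)-J(h_t)]-H\zeta_{\rm run}\le C\,\mathbb E\|\nabla J(h_t)\|.
$$

Once $6H^3G^2\alpha_t\le1$, Lemma A.2 yields

$$
\begin{aligned}
J(h_{t+1})-J(h_t)&\ge\alpha_t\langle\nabla J(h_t),\hat g_t\rangle-\tfrac{\alpha_t}2\|\hat g_t\|^2-H^2\|\xi_t\|_\Sigma\\
&=\tfrac{\alpha_t}2\big(\|\nabla J(h_t)\|^2-\|\hat g_t-\nabla J(h_t)\|^2\big)-H^2\|\xi_t\|_\Sigma.
\end{aligned}
$$

Taking expectations and using Jensen's inequality, we find $c,C'>0$ and $t_0\ge1$ such that

$$
x_{t+1}\le x_t-ct^{-3/4}\max(x_t,0)^2+C't^{-5/4}\qquad(t\ge t_0).
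$$

**Step 2: Solving the recursion.** Choose $D\ge4C'$ with $cD^2\ge D+4C'$ and $x_{t_0}\le Dt_0^{-1/4}$. Suppose that $x_t\le Dt^{-1/4}$.

- If $x_t\le\frac D2t^{-1/4}$, then $x_{t+1}\le\frac34Dt^{-1/4}$.
- Otherwise, $x_{t+1}\le Dt^{-1/4}-(cD^2/4-C')t^{-5/4}$.

In both cases $x_{t+1}\le(1-\frac1{4t})Dt^{-1/4}\le D(t+1)^{-1/4}$. This proves the first claim by induction. Averaging with weights $\alpha_t$ gives the error $\mathcal O(T^{-1/4}\log T)$.

**Step 3: Adding the perturbation.** In [L, Appendix C.4], each center moves by at most $\varepsilon$. The clean and perturbed coefficients both have the form

$$
c_j=\sum_{j'}[\mathbf K^{-1}]_{jj'}\,\kappa_W(s_{j'},s_\iota)\,c_\iota,
$$

with the same bounded vector $c_\iota$. The Gram matrices $\mathbf K$ and $\tilde{\mathbf K}$ have bounded inverses [L, Assumption 4.5].

Put $\eta=\varepsilon+\delta_{\tilde{\mathsf V}}+\sqrt{\delta_\psi}=\mathcal O(\mathcal B_k(\varepsilon))$. Each $v_s(\mathcal C)$ is a bounded multilinear form in $w_{\mathsf V}$ and one or two copies of $\psi(s^{\mathcal C})$. These arguments are bounded, so $\|W-\tilde W\|_{\rm op}=\mathcal O(\eta)$.

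The function $\kappa_W(s,s')$ is Lipschitz in $(W,s,s')$ on bounded sets, so every kernel value changes by $\mathcal O(\eta)$. So do the coefficients, because $\mathbf K^{-1}-\tilde{\mathbf K}^{-1}=\mathbf K^{-1}(\tilde{\mathbf K}-\mathbf K)\tilde{\mathbf K}^{-1}$.

By (2), $\|\tilde h\circ b-h\|_\Sigma=\mathcal O(\eta)$. Lemma A.2(a) then gives $|J(h)-J(\tilde\pi_h)|=\mathcal O(\mathcal B_k(\varepsilon))$, which is the bound of [L, Theorem 4.8]. Adding it to Step 2 completes the proof. ∎
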